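# SafeInvert: The Exact Price of Inverting Malicious Workers with a Sliding Window

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crowdsourcing systems such as CrowdSelect weight a worker by his last $L$ answers, and reverse the answers of a worker who is usually wrong. We ask what this inversion costs when workers can game the window. We consider binary tasks that are graded after each round, bounded weights, and $L\to\infty$.

Without strategic workers, the probability of misjudging an i.i.d. worker of error rate $p$ or $1-p$ decays with the Chernoff exponent of order $1/2$. We show that if no worker may make the requester asymptotically worse off than a coin toss, the optimal exponent is exactly the Chernoff exponent of order $1/3$,
$$-\log\big(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big).$$
One explicit rule attains it for every $p$. The loss is due to inversion alone. We also determine the full trade-off with exponentially small harm.

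Under the stronger requirement of vanishing regret, the optimal exponent for a given $p$ is a Chernoff exponent of an explicit order between $1/4$ and $1/3$. The largest fraction of the unconstrained exponent that one such rule can keep for all $p$ is exactly one half.

## 1. INTRODUCTION

A worker who is always wrong is as informative as one who is always right [11]. CrowdSelect, by Qiu et al. [1], builds on this observation. It predicts each worker's error rate from a sliding window of recent answers, drops workers whose rate lies between two thresholds, and gives negative weight to those above the upper threshold. When error rates are known, this makes a malicious worker equivalent to a reliable one [1, Lemma 4.1].

Qiu et al. also simulate *smart malicious workers*, who watch their estimated error rate and change behavior to mislead the system. The thresholds tend to exclude the simulated ones. However, inversion gives such a worker a new opportunity: he can mislead the requester by telling the truth as well as by lying. This raises a question that, to our knowledge, has not been asked. *If a window rule must be safe against every strategy, is a malicious worker still as good as a reliable one?*

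We show that he is not, and we compute the difference exactly. Safety alone costs nothing in the error exponent, and neither does inversion alone. Together they cost between one ninth and one third of it.

The result also bears on online learning with bounded recall. There, Schneider and Vodrahalli [2] showed that following the window's majority has constant regret, and that averaging over restarts has the optimal regret $\Theta(L^{-1/2})$. Their restart rule, however, misjudges an i.i.d. source with probability $\Omega(1/L)$. For binary prediction we make this probability exponentially small, with regret of the same order, and we find the best possible exponent.

Section 2 summarizes the results and Section 3 gives the model. Sections 4 and 5 treat harmless rules and low-regret rules. Section 6 compares the exponents numerically, Section 7 discusses related work, and Section 8 concludes.

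## 2. OVERALL APPROACH

For an error rate $p\in(0,1/2)$ and $q=1-p$, define the Chernoff exponent of order $\alpha$ by
$$C_\alpha(p)=-\log\big(p^{\alpha}q^{1-\alpha}+p^{1-\alpha}q^{\alpha}\big).$$
It increases on $[0,1/2]$ and is symmetric about $1/2$. Table 1 lists the best exponent with which a window rule can both trust a worker of error rate $p$ and invert one of error rate $q$.

**Table 1: Optimal exponents**

| Requirement on the rule | Exponent | Source |
|---|---|---|
| None | $C_{1/2}(p)$ | Classical [9] |
| Vanishing harm | $C_{1/3}(p)$, one rule for all $p$ | Theorem 4.1 |
| Vanishing regret, rule tuned to $p$ | $C_{\alpha^*}(p)$, where $C_{\alpha^*}=(1-\alpha^*)C_{1/2}$ | Theorem 5.1 |
| Vanishing regret, best fraction of $C_{1/2}$ valid for all $p$ | $\frac12C_{1/2}(p)$ | Theorem 5.1 |

The order $1/3$ arises on both sides of the proof. View a worker's record as a walk that goes up on correct answers and down on errors.

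Our rule, *SafeInvert*, roughly compares the walk's current position with the midpoint of its range over the window. It misjudges a reliable worker when, for some $k$, the window's sum is negative after the last $k$ answers are counted twice. The Chernoff bounds for answers counted once and twice coincide at order $1/3$.

The matching attack alternates good and bad runs, each slightly shorter than $2L/3$. For more than half of each run, the window is dominated by the previous run. Any rule with a better exponent must then take the wrong sign.

## 3. WORKER MODEL AND WINDOW RULES

### 3.1 Overall framework and notations

A worker's *record* is a sequence of signs, where $x_t=1$ if he answers task $t$ correctly and $x_t=-1$ otherwise. We assume that $x_t$ is revealed after task $t$, so the standard answers used for grading are correct.

A *window rule* is any function $w:\{\pm1\}^L\to[-1,1]$. It assigns the weight $w_t=w(x_{t-L},\dots,x_{t-1})$. This covers any predictor computed from the window alone, followed by any thresholds and bounded weights.

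The product $w_tx_t$ is the worker's contribution to the margin of a weighted majority vote. Alternatively, suppose the requester keeps the worker's answer with probability $(1+w_t)/2$ and reverses it otherwise. She then errs with probability $(1-w_tx_t)/2$. We define
$$\mathrm{Harm}(w)=\sup_x\limsup_{T\to\infty}\frac1T\sum_{t\le T}(-w_tx_t),$$
$$\mathrm{Reg}(w)=\sup_x\limsup_{T\to\infty}\frac1T\Big(\Big|\sum_{t\le T}x_t\Big|-\sum_{t\le T}w_tx_t\Big).$$
Harm compares the rule with a coin toss. Regret compares it with the better of always trusting and always inverting, so $\mathrm{Harm}\le\mathrm{Reg}$. By Fatou's lemma, both can be bounded from below by expectations over a random record.

A worker is *stable* if his record is i.i.d. Let $P_a$ and $E_a$ refer to a stable worker of error rate $a$. For $p<1/2$, the *miss probabilities* are
$$\mathrm{miss}_p(w)=E_p\frac{1-w}{2},\qquad \mathrm{miss}_{q}(w)=E_{q}\frac{1+w}{2}.$$
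The requester's error on such a worker is $p+(1-2p)\,\mathrm{miss}$.

A *family* has one rule for each $L$. It is *harmless* if its harm tends to $0$, and *low-regret* if its regret does. Its exponent is
$$\mathcal E(p)=\liminf_{L\to\infty}-\frac1L\log\max\{\mathrm{miss}_p,\mathrm{miss}_q\}.$$
The one-sided exponent $\mathcal E^+(p)$ uses $\mathrm{miss}_p$ only. It applies when inversion is not required.

**Table 2: Notations**

| Notation | Description |
|---|---|
| $S_k$ | The sum of the $k$ most recent entries, with $S_0=0$ |
| $d(a\Vert a')$ | The binary relative entropy, in nats |
| $\eta$ | $\frac12\log(q/p)$ |
| $B$ | $C_{1/2}(p)=d(\frac12\Vert p)=\log\cosh\eta$ |

For a single entry $x$ we will often use
$$E_p\,e^{-2\alpha\eta x}=\frac{\cosh((1-2\alpha)\eta)}{\cosh\eta}=e^{-C_\alpha(p)}.\tag{1}$$

### 3.2 Thresholds are not enough

Suppose thresholds $\gamma<1/2$ and $1-\gamma$ are applied to the window's empirical error rate. Let $k=\lfloor\gamma L\rfloor$. For large $L$, a window with $k$ errors gets some weight $w_0>0$, and a window with $k+1$ errors gets weight $0$.

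Let a worker repeat any pattern of period $L+1$ that contains $k+1$ errors. The window before task $t$ is a full period with one copy of $x_t$ removed. Hence the worker is trusted exactly when he lies, and the harm is at least $\gamma w_0/2$. Rules that ignore the order of the window are likewise known to have constant regret [2].

### 3.3 A change of measure

All our attacks use the following standard fact.

**Lemma 3.1.** *Fix $a\in(0,1)$ and $r'<r$. Let $Q$ be a product law on $\{\pm1\}^L$ whose coordinates have error rates in a fixed finite set, with $D(Q\Vert P_a)\le r'L$. If $0\le f\le1$ and $E_af\le e^{-rL}$, then $E_Qf=o(1)$, uniformly in $Q$ and $f$.*

PROOF. Under $Q$, the log-likelihood ratio $\log(Q/P_a)$ has mean at most $r'L$ and variance $O(L)$. It therefore exceeds $(r+r')L/2$ with probability $O(1/L)$. The remaining windows contribute at most $e^{(r+r')L/2}E_af\le e^{-(r-r')L/2}$. □

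## 4. HARMLESS INVERSION

### 4.1 The harmless inversion problem

**Instance:** A window length $L$ and a threshold $\gamma\in(0,1/2)$. Put $s=d(\gamma\Vert\frac12)$, so that a random worker reaches the threshold with probability $e^{-sL+o(L)}$.

**Question:** If even the best strategic worker may cause harm of only $e^{-sL+o(L)}$, how small can the miss probabilities be?

**Theorem 4.1.**

*1) Every family with $\mathrm{Harm}\le e^{-sL+o(L)}$ satisfies, for all $p\in(0,\gamma)$,*
$$\mathcal E(p)\le\min\{d(\gamma\Vert p),\,C_{1/3}(p)\}.$$
*One family, with $\mathrm{Harm}\le e^{-sL}$ for large $L$, attains equality for all these $p$.*

*2) The same statement holds for $\mathcal E^+(p)$ with the bound $d(\gamma\Vert p)$. The attaining family has nonnegative weights.*

*3) Every harmless family satisfies $\mathcal E(p)\le C_{1/3}(p)$ for all $p\in(0,1/2)$. One harmless family attains equality for all these $p$.*

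The exponent in part 2 is Hoeffding's optimal exponent for testing a reliable worker against a merely random one [10]. It tends to $C_{1/2}(p)$ as $\gamma\uparrow1/2$. Thus, without inversion, strategic workers cost no more than random ones. Inversion is free exactly when $d(\gamma\Vert p)\le C_{1/3}(p)$.

### 4.2 A time efficient solution

#### 4.2.1 Algorithm

Let $\mu=\frac12\log\frac{1-\gamma}{\gamma}$, and choose $0<\lambda\le\min\{\mu,1/2\}$. Set
$$n=L+1,\qquad b=(1-2\gamma)n,\qquad \tau=\tanh\lambda,\qquad \kappa=\tau-\tau^2/6.$$
Then $\tau\le1/2$ and $0.8\lambda\le\kappa\le\lambda$. Let $W_j$ be a sum of $j$ independent fair signs, and define
$$\psi_k(y)=E\max\{1,e^{\lambda(y+W_{n-k}-b)}\}\qquad(0\le k\le n),$$
$$\delta_k(y)=\tfrac12\big[\psi_{k+1}(y+1)-\psi_{k+1}(y-1)\big]\qquad(0\le k\le L).$$

**Algorithm 1: SafeInvert**

1. Compute $S_0,\dots,S_L$ from the window.
2. Set $R^\pm=\sum_{k=0}^L\psi_k(\pm S_k)$ and $R=R^++R^-$.
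3. Set $u=\frac1R\sum_{k=0}^L\big[\delta_k(S_k)-\delta_k(-S_k)\big]$.
4. Return $w=u/\kappa$, clipped to $[-1,1]$.

The rule is odd, so its two miss probabilities are equal. The *one-sided variant* omits all the terms evaluated at $-S_k$.

#### 4.2.2 Theoretical analysis

By construction, for $x=\pm1$,
$$\psi_{k+1}(y+x)=\psi_k(y)+x\,\delta_k(y).\tag{2}$$
The ratio $\psi_{k+1}(y+1)/\psi_{k+1}(y-1)$ lies in $[1,e^{2\lambda}]$. Hence $0\le\delta_k\le\tau\psi_k$, and $|u|\le\tau$.

**Lemma 4.1.** *Let $R_t$ be the value of $R$ before task $t$, and let $\varepsilon=2e^{-sL}/L$. On every record,*
$$\log R_{t+1}-\log R_t\le\kappa w_tx_t-\kappa^2w_t^2/6+\varepsilon.\tag{3}$$
*Consequently $\mathrm{Harm}\le3e^{-sL}/(\lambda L)$. Both claims also hold for the one-sided variant.*

PROOF. After the entry $x=x_t$ arrives, the new sums are $0,S_0+x,\dots,S_{L-1}+x$. By (2),
$$R_{t+1}=R_t(1+ux)+2\psi_0(0)-\psi_n(S_L+x)-\psi_n(-S_L-x).$$
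We have $\psi_n\ge1$. Since $\lambda\le\mu$ and $\tanh\mu=1-2\gamma$,
$$\psi_0(0)-1=E\big(e^{\lambda(W_n-b)}-1\big)_+\le Ee^{\mu(W_n-b)}=e^{-sn}.$$
Thus $R_{t+1}\le R_t(1+ux)+2e^{-sn}$. Also $R_t(1+ux)\ge2n\cdot\frac12=n$. It follows that
$$\log R_{t+1}-\log R_t\le\log(1+ux)+\varepsilon.$$

Next, $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$. Clipping changes $u$ by $|u-\kappa w|=(|u|-\kappa)_+$. This is at most $u^2/6$, because $|u|-u^2/6\le\tau-\tau^2/6=\kappa$. Therefore
$$\log(1+ux)\le\kappa wx-u^2/6\le\kappa wx-\kappa^2w^2/6,$$
which proves (3).

Finally, $2n\le R_t\le2ne^{\lambda n}$. Summing (3) gives
$$\sum_{t\le T}w_tx_t\ge-(T\varepsilon+\lambda n)/\kappa,$$
so $\mathrm{Harm}\le\varepsilon/\kappa$. In the one-sided variant, the term $2e^{-sn}$ and both bounds on $R_t$ are halved, and the argument is unchanged. □

**Lemma 4.2.** *Let $\Delta=\lambda n/2+\lambda^{-1}\log(24n/\tau^2)$. SafeInvert returns $w=1$ whenever*
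$$S_L\ge b+\Delta\qquad\text{and}\qquad S_L+S_k\ge\Delta\ \text{ for all }0\le k\le L.\tag{4}$$
*For $p<\gamma$, the $P_p$-probability that (4) fails is at most*
$$(L+2)\,e^{\eta(\Delta+1)}\,e^{-L\min\{d(\gamma\Vert p),\,C_{1/3}(p)\}}.$$
*The one-sided variant needs only the first condition, which fails with probability at most $e^{\eta(\Delta+1)-Ld(\gamma\Vert p)}$.*

PROOF. Let $z_k(y)=e^{\lambda(y-b)}\cosh^{n-k}\lambda$. Then $0\le\psi_k-z_k\le1$, and
$$\tfrac12[z_{k+1}(y+1)-z_{k+1}(y-1)]=\tau z_k(y).$$
Hence $\delta_k\ge\tau z_k-\frac12\ge\tau\psi_k-1$. Using $R^-\ge n$ and $2\tau\le1$,
$$uR\ge\tau R^+-n-\tau R^-\ge\tau R-2R^-.$$
So $u\ge\kappa$ as soon as $R^-/R^+\le\tau^2/12$.

We have $R^+\ge z_L(S_L)\ge e^{\lambda(S_L-b)}$ and $\cosh\lambda\le e^{\lambda^2/2}$. Under (4), therefore,
$$\frac{R^-}{R^+}\le ne^{-\lambda(S_L-b)}+ne^{\lambda^2n/2}\max_ke^{-\lambda(S_L+S_k)}\le\frac{\tau^2}{24}+\frac{\tau^2}{24}.$$
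In the one-sided variant, $u\ge\tau-n/R$ and $R\ge e^{\lambda\Delta}\ge24n/\tau^2$, which again gives $u\ge\kappa$.

For the first condition, apply Markov's inequality with parameter $\xi=\eta-\mu\in(0,\eta)$:
$$P_p(S_L<b+\Delta)\le e^{\xi(b+\Delta)}\Big(\frac{\cosh\mu}{\cosh\eta}\Big)^L\le e^{\eta(\Delta+1)-Ld(\gamma\Vert p)}.$$
Here we used $d(\gamma\Vert p)=\log\cosh\eta-\log\cosh\mu-\xi(1-2\gamma)$.

The sum $S_L+S_k$ counts $k$ entries twice and the others once. By (1) with parameter $2\eta/3$,
$$P_p(S_L+S_k<\Delta)\le e^{2\eta\Delta/3}\,e^{-kC_{2/3}-(L-k)C_{1/3}}=e^{2\eta\Delta/3-LC_{1/3}}.$$
A union bound completes the proof. □

PROOF OF ATTAINMENT IN THEOREM 4.1. Take $\lambda=L^{-1/2}$, which is admissible for large $L$ and gives $\Delta=O(\sqrt L\log L)$. Lemmas 4.1 and 4.2 then give attainment in parts 1 and 2.

For part 3, let $\gamma$ depend on $L$ so that $\mu=\lambda$. The harm is at most $3L^{-1/2}$. For each fixed $p$, eventually $p<\gamma$, and $d(\gamma\Vert p)\to C_{1/2}(p)>C_{1/3}(p)$. □

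#### 4.2.3 Complexity of the algorithm

The values $\psi_k(y)$ with $|y|\le k$ follow from the backward recursion $\psi_k(y)=\frac12[\psi_{k+1}(y+1)+\psi_{k+1}(y-1)]$. This takes $O(L^2)$ arithmetic operations, once for all workers. Each weight then takes $O(L)$ operations.

### 4.3 Matching attacks

The next two lemmas complete the proof of Theorem 4.1.

**Lemma 4.3.** *If $\mathrm{Harm}\le e^{-sL+o(L)}$ and $p<\gamma$, then $\mathcal E(p)\le\mathcal E^+(p)\le d(\gamma\Vert p)$.*

PROOF. Let the worker answer $L$ tasks at random, then choose the next entry so that $w_tx_t=-|w_t|$, and repeat. The random answers contribute zero in expectation. Hence
$$E_{1/2}|w|\le(L+1)\,\mathrm{Harm}.$$
Fix $\gamma'\in(\gamma,1/2)$. Since $d(\gamma'\Vert\frac12)<s$, Lemma 3.1 gives $E_{\gamma'}|w|\to0$. If $\mathcal E^+(p)>d(\gamma'\Vert p)$, the same lemma would give $E_{\gamma'}w\to1$, a contradiction. Now let $\gamma'\downarrow\gamma$. □

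**Lemma 4.4.** *If $\mathcal E(p)>C_\alpha(p)$ for some $\alpha\in(1/3,1/2)$, then*
$$\liminf_{L\to\infty}\mathrm{Harm}\ge\frac{3\alpha-1}{1-\alpha}\tanh((1-2\alpha)\eta)>0.$$
*In particular, every harmless family has $\mathcal E(p)\le C_{1/3}(p)$.*

PROOF. Put $a=p^{1-\alpha}q^\alpha e^{C_\alpha}$, so that $1-a=p^\alpha q^{1-\alpha}e^{C_\alpha}$. Then $v:=1-2a=\tanh((1-2\alpha)\eta)$, and direct substitution gives
$$(1-\alpha)\,d(a\Vert p)+\alpha\,d(1-a\Vert p)=C_\alpha(p).\tag{5}$$

Let $h=\lceil(1-\alpha)L\rceil\ge L/2$. The worker answers independently. He alternates *good runs* of $h$ tasks at error rate $a$ with *bad runs* of $h$ tasks at error rate $1-a$.

Consider any of the first $L-h$ tasks of a bad run. Its window consists of the whole preceding good run and $L-h$ entries from bad runs. By (5), the law of this window has divergence $LC_\alpha+O(1)$ from $P_p$. Lemma 3.1 gives $Ew_t=1-o(1)$. Since $x_t$ is independent of the window, $E[w_tx_t]=-v+o(1)$.

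Each of the other $2h-L$ tasks of the run has $E[w_tx_t]\le v$. Good runs are symmetric, with $P_q$ in place of $P_p$. Therefore
$$\mathrm{Harm}\ge v\,\frac{(L-h)-(2h-L)}{h}-o(1)=v\,\frac{3\alpha-1}{1-\alpha}-o(1).$$
The last claim follows from the continuity of $C_\alpha$ in $\alpha$. □

### 4.4 Accuracy of the vote

The quadratic term in (3) turns the guarantee for one worker into a guarantee for the crowd. As in [1], we assume that workers do not collude.

**Corollary 4.1.** *Fix $0<p<\gamma<1/2$, and let $r=\min\{d(\gamma\Vert p),C_{1/3}(p)\}$. Fix a positive $\lambda\le\min\{\mu,\frac12,1-2p,r/\eta\}$, and let $L\ge L_0(p,\gamma,\lambda)$. Suppose $N$ workers have mutually independent, stationary records. Suppose $H$ of them are stable with error rates in $[0,p]\cup[1-p,1]$, while the others are otherwise arbitrary. Then the majority vote with SafeInvert weights is wrong or tied with probability at most*
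$$\exp\big(Ne^{-sL}-\lambda(1-2p)H/32\big).$$

PROOF. Let $\theta=1-2p$ and $\zeta=\kappa/6$, so that $\lambda/8\le\zeta\le\theta/4$. For a stationary record, the left side of (3) has mean zero. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, every worker satisfies
$$Ee^{-\zeta wx}\le1-\tfrac16\big(\kappa E[wx]-\kappa^2E[w^2]/6\big)\le1+\varepsilon/6\le\exp(e^{-sL}).$$

Since $\eta\Delta\le rL/2+O(\log L)$, event (4) has $P_p$-probability at least $3/4$ for large $L$. This event is increasing in the record, so the same holds at all smaller error rates. As the rule is odd, each of the $H$ stable workers has $E[wx]\ge\theta/2$. For these workers,
$$Ee^{-\zeta wx}\le e^{-\zeta\theta/2+\zeta^2}\le e^{-\lambda\theta/32}.$$
The vote fails only if $\sum_iw_ix_i\le0$. Markov's inequality and independence give the claim. □

The vote thus tolerates exponentially many smart malicious workers, as a function of $L$. In contrast, give each copy of the attack in Section 3.2 an independent uniform phase. These records are independent and stationary, and each contributes at most $-\gamma w_0/2$ to the expected margin of the threshold rule. By the law of large numbers, they overturn a large vote once they outnumber the other workers by a factor exceeding $2/(\gamma w_0)$.

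## 5. LOW-REGRET INVERSION

### 5.1 The low-regret problem

We now ask the rule to compete, on every record, with both always trusting and always inverting. Let $\alpha^*=\alpha^*(p)$ solve
$$\log\cosh((1-2\alpha)\eta)=\alpha B,\qquad\text{equivalently}\qquad C_\alpha(p)=(1-\alpha)B.\tag{6}$$
On $[0,1/2]$, the left side of the first equation decreases from $B$ to $0$ and the right side increases from $0$. So the solution exists and is unique.

Moreover $1/4<\alpha^*<1/3$. Indeed, $\log\cosh(\eta/2)>B/4$ because $y^{-2}\log\cosh y$ is strictly decreasing, and $\log\cosh(\eta/3)<B/3$ by strict convexity. Write $r^*=C_{\alpha^*}(p)$.

**Theorem 5.1.**

*1) For each $p\in(0,1/2)$, every low-regret family has $\mathcal E(p)\le r^*$. A family depending on $p$ attains equality with regret $O(\sqrt{\log L/L})$. For every $\epsilon>0$, exponent at least $r^*-\epsilon$ is attainable with regret $O_{p,\epsilon}(L^{-1/2})$.*

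*2) One low-regret family has $\mathcal E(p)\ge\frac12C_{1/2}(p)$ for all $p\in(0,1/2)$. For no $\rho>1/2$ does a low-regret family have $\mathcal E(p)\ge\rho\,C_{1/2}(p)$ for all such $p$.*

Since $r^*>\frac23C_{1/2}(p)$, no low-regret family is optimal for all $p$ at once. This contrasts with Theorem 4.1.

### 5.2 A time efficient solution

#### 5.2.1 Algorithm

Choose an integer block length $m\le L/3$. Set $K=m(\lfloor L/m\rfloor-1)$ and $\mathcal K=\{0,m,\dots,K\}$, so that $L-2m<K\le L-m$. We use one of two tests on the sums $(S_k)_{k\in\mathcal K}$.

**Test A** (tuned to $p$). With $\alpha=\alpha^*$ and $\beta=B/(2\eta)$, require for all $k\in\mathcal K$ that
$$S_k\ge-\beta(K-k),\tag{7}$$
$$S_k+2\alpha(S_K-S_k)\ge2\alpha\beta k+2m.\tag{8}$$

**Test B** (independent of $p$). Require $S_k\ge2m$ for all $k\in\mathcal K$ with $k\ge K/2$.

Both tests imply $S_K\ge2m$. Hence a record and its negation cannot both pass.

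**Algorithm 2: The block rule**

1. Divide the tasks into blocks of length $m$. At the start of each block, test the preceding $K$ entries.
2. If they pass, the block is *trusted* and all its weights are $1$.
3. If their negation passes, the block is *inverted* and all its weights are $-1$.
4. Otherwise the block is *free*. Use the weight $\tanh(S/\sqrt m)$, where $S$ is the sum of the block's entries so far.
5. Return the average of these weights over the $m$ possible offsets of the blocks.

Step 4 is Hedge [15], and step 5 is the averaging device of [2]. The output is a fixed function of the last $K+m-1\le L$ entries, so it is a window rule. It takes $O(L)$ operations to compute.

#### 5.2.2 Theoretical analysis

Let $X_t$ denote the partial sums of the record. Say that a block *starts at* $t$ if it consists of tasks $t+1,\dots,t+m$. The key property is that the rule can move from trust to inversion only after the walk has fallen.

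**Lemma 5.1.** *Fix an offset and either test. If a trusted block starts at $t'$ and an inverted block starts at $t\in(t',t'+K]$, then $X_t-X_{t'}\le-2m$.*

PROOF. Let $k=t-t'$. For Test A, apply (7) at $t'$ with index $K-k$, and (8) to the negated record at $t$ with index $k$. This gives
$$X_{t'}-X_{t-K}\ge-\beta k,$$
$$(X_t-X_{t'})+2\alpha(X_{t'}-X_{t-K})\le-2\alpha\beta k-2m.$$
Substituting the first inequality into the second proves the claim.

For Test B, the claim is immediate if $k\ge K/2$. Otherwise $K-k\ge K/2$, so $X_{t'}-X_{t-K}\ge2m$, while $X_t-X_{t-K}\le-2m$. □

**Lemma 5.2.** *With either test, Algorithm 2 has $\mathrm{Reg}\le2/\sqrt m$.*

PROOF. The rule is odd, and $\sum_t(1-w_t)x_t$ is linear in the weights. It therefore suffices to bound this sum for one offset.

Consider a free block with total $\Sigma$. Since $(\log\cosh)''\le1$,
$$\sum w_tx_t\ge\sqrt m\,\log\cosh(\Sigma/\sqrt m)-\sqrt m/2\ge|\Sigma|-2\sqrt m.$$
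Give a block with total $\Sigma$ the *charge* $0$ if it is trusted, $\Sigma$ if it is inverted, and $\min\{\Sigma,0\}$ if it is free. Each block contributes at most twice its charge, plus $2\sqrt m$, to $\sum_t(1-w_t)x_t$. It remains to show that the total charge up to any time is at most $O(L)$.

Scan the blocks backward. If the last remaining block is trusted or free, discard it, since its charge is nonpositive. If it is inverted and starts at $t$, there are two cases.

- Some trusted block starts in $[t-K,t)$. Let $t'$ be the latest such start, and discard all blocks in $(t'+m,t+m]$. By Lemma 5.1, their entries sum to at most $X_t-X_{t'}+2m\le0$.
- No trusted block starts there. Discard all blocks in $(t-K,t+m]$. Their entries sum to at most $X_t-X_{t-K}+m\le-m$.

In both cases, no discarded block is trusted. So the discarded charge is at most the sum of the discarded entries, which is nonpositive. Stop when fewer than $2L$ tasks remain. These, and any incomplete final block, contribute $O(L)$. □

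**Lemma 5.3.** *Both miss probabilities of Algorithm 2 are at most $2Le^{-r^*L+4\eta m}$ with Test A, and at most $Le^{-BL/2+3\eta m}$ with Test B.*

PROOF. A miss probability is at most the $P_p$-probability that the test fails. We use (1), (6) and $2\eta\beta=B$.

With Chernoff parameter $2(1-\alpha)\eta$, inequality (7) fails with probability at most
$$e^{-kC_{1-\alpha}}\,e^{-(1-\alpha)B(K-k)}=e^{-r^*K}.$$
With parameter $\eta$, inequality (8) fails with probability at most
$$e^{-kB-(K-k)C_\alpha}\,e^{\alpha Bk+2\eta m}=e^{-r^*K+2\eta m}.$$
For Test B, $P_p(S_k<2m)\le e^{-kB+2\eta m}$ and $k\ge K/2$. Now take union bounds, using $|\mathcal K|\le L$, $K>L-2m$ and $r^*\le B\le\eta$. □

Taking $m=\lceil L/\log L\rceil$ proves both exact attainment claims of Theorem 5.1. Taking $m=\lceil cL\rceil$ for a small constant $c$ gives the claim about regret $O(L^{-1/2})$.

### 5.3 A matching attack

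The worker first earns trust and spends it on a bad run. He then answers at random until the good answers have left the window. At that point he is inverted, and he starts telling the truth.

**Lemma 5.4.** *Let $p_1,p_2\in(0,1/2)$ and $a,\sigma\in(0,1)$. A family is not low-regret if*
$$\sigma\,d(a\Vert p_1)<\mathcal E(p_1)\quad\text{and}\quad\sigma\,d(a\Vert1-p_2)+(1-\sigma)C_{1/2}(p_2)<\mathcal E(p_2).$$

PROOF. Let $k=\lceil\sigma L\rceil$, and fix a small $\epsilon>0$. The worker answers independently and repeats four phases:

1. $L$ tasks at error rate $p_1$;
2. $k$ tasks at error rate $a$;
3. $L-k$ tasks at error rate $1/2$;
4. $\lceil\epsilon L\rceil$ tasks at error rate $p_1$.

In phase 2, every window has divergence at most $k\,d(a\Vert p_1)$ from $P_{p_1}$. By Lemma 3.1, $Ew_t=1-o(1)$.

In phase 4, every window consists of entries from phases 2 and 3 and at most $\epsilon L$ entries from phase 4. Its divergence from $P_{1-p_2}$ is at most
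$$k\,d(a\Vert1-p_2)+(L-k)C_{1/2}(p_2)+\epsilon L\,d(p_1\Vert1-p_2).$$
For small enough $\epsilon$, Lemma 3.1 gives $Ew_t=-1+o(1)$.

By independence, $E[(1-w_t)x_t]=(1-Ew_t)\,Ex_t$. This is nonnegative in phase 1, $o(1)$ in phase 2, zero in phase 3, and $2(1-2p_1)-o(1)$ in phase 4. Hence
$$\mathrm{Reg}\ge\frac{2(1-2p_1)\epsilon}{2+\epsilon}-o(1).\qquad\square$$

PROOF OF THE CONVERSES IN THEOREM 5.1. For part 1, take $p_1=p_2=p$ and $\alpha=\alpha^*$. Set
$$v=\tanh((1-2\alpha)\eta),\qquad a=\frac{1+v}2,\qquad\sigma=\frac{B}{B+2\eta v}.$$
By (6), $d(a\Vert\frac12)=(1-2\alpha)\eta v-\alpha B$. Therefore
$$d(a\Vert p)=d(a\Vert\tfrac12)+\eta v+B=(1-\alpha)(B+2\eta v),$$
$$d(a\Vert q)=d(a\Vert\tfrac12)-\eta v+B=B-\alpha(B+2\eta v).$$
Both left sides in Lemma 5.4 thus equal $(1-\alpha)B=r^*$. So $\mathcal E(p)>r^*$ rules out low regret.

For part 2, suppose $\mathcal E\ge\rho C_{1/2}$ everywhere, with $\rho>1/2$. Fix $p_1$, and take $\sigma=1/2$ and $a=1-p_2$. The second left side in Lemma 5.4 is $C_{1/2}(p_2)/2<\mathcal E(p_2)$. As $p_2\uparrow1/2$, the first tends to $C_{1/2}(p_1)/2<\mathcal E(p_1)$. So the lemma applies for $p_2$ close enough to $1/2$. □

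## 6. NUMERICAL COMPARISON

Table 3 evaluates the formulas above. No simulation is involved.

**Table 3: Exponents in nats per window entry**

| $p$ | Unconstrained | Harmless | Low-regret, tuned to $p$ | Guarantee of Test B |
|---|---|---|---|---|
| 0.3 | 0.087 | 0.077 | 0.065 | 0.044 |
| 0.1 | 0.511 | 0.445 | 0.378 | 0.255 |
| 0.01 | 1.614 | 1.346 | 1.166 | 0.807 |

The ratio $C_{1/3}/C_{1/2}$ lies strictly between $2/3$ and $8/9$. It approaches these values as $p\to0$ and $p\to1/2$, respectively. To reach the same small miss probability, a harmless rule that inverts therefore needs, asymptotically, a window between 12.5% and 50% longer. For the tuned low-regret rule, the corresponding limits of the ratio are $2/3$ and $3/4$.

## 7. RELATED WORK

Cyclic and camouflage attacks on trust systems are studied in [12, 13]. Our converses apply to every window rule, whatever its trust formula.

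The closest work is by Schneider and Vodrahalli [2], which follows earlier negative results on bounded recall such as [14]. They determine the optimal order of regret and rule out mean-based and symmetric algorithms. Their deterministic counterexample already contains a run of two thirds of the window followed by an opposite run of one third. Lemma 4.4 uses these proportions, but tilts the runs so that they defeat any rule whose exponent is too large. Their low-regret rule gives weight $1/L$ to a learner that has seen a single entry, so its exponent is zero.

Mohri et al. [3] study best-of-both-worlds prediction with bounded context, measuring fidelity to a given source in total variation. They show that low regret can be incompatible with fidelity at the same context length, and that a longer context restores it. For binary i.i.d. sources, Theorem 5.1 gives the exact cost in the error exponent.

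Staying close to a default while competing with the best expert is the subject of Even-Dar et al. [5]. Kapralov and Panigrahy [4] obtain exponentially small loss in bit prediction. Their guarantees do not impose a finite window, which is the source of the order $1/3$ here.

SafeInvert combines two known ideas. The functions $\psi_k$ are random-continuation potentials in the manner of Cover [6]. Summing over recent starting points follows the Shiryaev–Roberts statistic [7] and window-limited change detection [8].

## 8. CONCLUSION

For bounded window rules on correctly graded binary tasks, harmless inversion has optimal exponent $C_{1/3}$, and low-regret inversion has optimal exponent $C_{\alpha^*}$. Both are strictly below the classical $C_{1/2}$, which rules that never invert can approach while remaining harmless.

Three extensions remain open. The first is grading against the vote's own, possibly wrong, answers. The second is combining the weights with a hiring budget, so that unselected workers produce no record. The third is non-binary tasks, where a worker's answers can be relabeled in more than two ways.
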